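# Sharp Dependence on the Tail Index in Decentralized Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known upper and lower sample bounds for nonconvex optimization with heavy-tailed noise agree for each fixed tail index $p\in(1,2]$, but they differ by a factor exponential in $q=p/(p-1)$. We close this gap in the decentralized setting of Wang, Liu and Luo. Let $T=L\Delta/\epsilon^2$ and $M=((\sigma/\epsilon)^p-1)^{1/(p-1)}$. Suppose that $\sigma\ge3\epsilon$, that $T\ge C\ln q$ for an absolute constant $C$, and that there are at most $M/q$ agents. Then the dimension-free minimax sample complexity is $\Theta(TM)$, with constants independent of $p$. Given $\lambda TM$ samples, $\lambda\ge C$, the optimal number of rounds is $\Theta(DT(1+q/\ln\lambda))$ on any network of diameter $D$ in which two quarters of the agents are $\Omega(D)$ apart. The lower bounds cover all randomized algorithms, and the matching method aggregates clipped gradients along spanning trees. For $T\ge Cq^2$, we show that minibatch normalized SGD needs $\Omega(2^q/q)$ times the optimal number of samples. For guarantees at a fixed confidence level, we find the exact base of the exponential growth as $p\to1$, when $T\to\infty$ and $\ln T=o(q)$.

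## 1 Introduction

We consider $n$ agents on a directed network that jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}[F_i(x;\xi_i)].$$

Each $f_i$ is $L$-smooth, the initial gap is at most $\Delta$, and the gradient noise has $p$-th moment at most $\sigma^p$. The goal is a point with $\mathbb E\|\nabla f\|\le\epsilon$. Throughout,

$$q:=\frac p{p-1},\qquad T:=\frac{L\Delta}{\epsilon^2},\qquad M(\delta):=\Big(\Big(\frac\sigma\delta\Big)^p-1\Big)^{\frac1{p-1}},\qquad M:=M(\epsilon).$$

Wang, Liu and Luo [1] proposed the normalized method DNSGD-PD. Their bounds are $O(T(\sigma/\epsilon)^q)$ samples and $\tilde O(T/(1-\beta))$ rounds, where $1-\beta$ is the spectral gap. Both match known lower bounds, the second up to logarithms.

This comparison treats $p$ as a constant. The batch in their proof contains $(3276\,\sigma/\epsilon)^q$ samples over all agents, and the standard lower bound argument gives $T(c\sigma/\epsilon)^q$ for a small $c>0$. The uncertainty therefore grows quickly as the tails become heavier. At $p=1.1$, the factor $3276^q$ alone exceeds $10^{38}$.

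We determine how much of this factor can be removed and at what cost. All results assume $\sigma\ge3\epsilon$.

1. **Samples.** For $T\ge C\ln q$ and $n\le M/q$, the minimax sample complexity is $\Theta(TM)$ with absolute constants. If also $\sigma\ge q\epsilon$, then $M=\Theta((\sigma/\epsilon)^q)$. So *the number 3276 can be replaced by 1, and by nothing smaller*.
2. **Rounds.** Under the same conditions, a method within a constant factor of this sample complexity needs $\Omega(qD_0T)$ rounds, where $D_0$ is the largest distance between two quarters of the agents. The round bound of [1] does not involve $p$, but *at the optimal sample size, heavy tails cost a factor $p/(p-1)$ in communication*. We obtain the whole trade-off when $D_0$ is comparable to the diameter.
3. **Normalization.** For $T\ge Cq^2$, no tuning of DNSGD-PD reaches the optimum uniformly in $p$. Even with exact averaging, it needs $\Omega(2^qTM/q)$ samples.
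4. **Confidence.** Suppose $\|\nabla f\|\le\epsilon$ is required with probability $\rho$. As $p\to1$ with $T\to\infty$ and $\ln T=o(q)$, the sample complexity on a fixed network is $(\Gamma(\rho)\sigma/\epsilon-1+o(1))^q$, for an explicit $\Gamma(\rho)\in(1,2)$.

**Table 1.** Bounds in expectation, with the dependence on $p$ made explicit. The last three rows assume $\sigma\ge3\epsilon$, $T\ge C\ln q$ and $n\le M/q$. Here $D$ is the diameter, $k\in[1,q]$ is arbitrary, and $c$ is a small absolute constant.

| Result | Samples | Rounds |
|---|---|---|
| DNSGD-PD [1] | $O(T(3276\sigma/\epsilon)^q)$ | $\tilde O(T/(1-\beta))$ |
| Earlier lower bounds [3, 10] | $\Omega(T(c\sigma/\epsilon)^q)$ | $\Omega(T/(1-\beta))$ |
| Algorithm 1 (Theorem 1) | $O(TMe^{q/k})$ | $O(kDT)$ |
| Lower bounds (Theorem 2(a)) | $\Omega(TM)$ | $\Omega(D_0T)$ |
| Joint lower bound (Theorem 2(b)) | if fewer than $cTMe^{q/k}$ | then $\Omega(kD_0T)$ |

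## 2 Related Work

For fixed $p$, the rate $\epsilon^{-(3p-2)/(p-1)}$ is attained by clipping [2] and by normalization [3, 4]. Matching lower bounds appear in [2, 3], and Fradin et al. [5] extend them to averaged smoothness. They build on the chain function of Carmon et al. [6] and the erasure oracle of Arjevani et al. [7]. In that construction the erased derivative is bounded by a constant multiple of the guaranteed gradient norm, and this multiple is raised to the power $q$. We use the same scheme, including its random directions and soft projection, with a chain for which the multiple tends to one. To our knowledge, bounds that match uniformly in $p$ were not known even for one machine.

Lower bounds on rounds come from splitting a chain between distant groups of agents [8, 9, 10], as ours does. Besides [1], heavy-tailed decentralized methods include the normalized method of Yu et al. [11] and the clipped method of Armacki et al. [12].

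Truncated means and rare-jump examples are classical in mean estimation [13, 14], and Bhatt et al. [15] study sharper constants for scalar estimation with infinite variance. Our estimator combines centered clipping [16] with a metric median [17]. The new ingredient is a joint bound on its bias and variance. The descent inequality for biased gradients is standard [18].

Skewed noise is known to mislead sign and normalized updates [4, 19]. Our example shows that the resulting loss against the minimax rate is exponential in $q$. The construction in Appendix D is a laminate in the sense of the calculus of variations [20].

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, and $t_+=\max\{t,0\}$. We write $\mathcal P_{\mathbf c,\tau}$ for the projection onto the ball with center $\mathbf c$ and radius $\tau$. The constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, are absolute outside Appendix D. They never depend on $p$.

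### 3.2 Problem Setting

We keep the assumptions of [1] and start from $x_0=0$.

**Assumption 1.** The mixing matrix $A$ is row-stochastic with positive diagonal, and its graph is strongly connected. Agent $i$ receives from agent $j$ when $a_{ij}>0$.

**Assumption 2.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 3.** An oracle call by agent $i$ at $x$ draws a fresh $\xi_i$ and returns $\nabla F_i(x;\xi_i)$. This vector has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^p\le\sigma^p$.

An *$(N,R)$-algorithm* makes at most $N$ oracle calls in total and uses at most $R$ rounds, whatever the dimension and the oracle answers. Between rounds, agents may make adaptive calls and arbitrary computations. Messages are unrestricted. The agents know the network and all parameters, and they may share randomness. The algorithm is *$\epsilon$-accurate* if, on every instance, each agent's output satisfies $\mathbb E\|\nabla f(\hat x_i)\|\le\epsilon$.

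Let $\operatorname{dist}(I,I')$ be the least number of rounds in which a message can travel from some agent of $I$ to some agent of $I'$. Let $D$ be the diameter, and put

$$D_0:=\max\{\operatorname{dist}(I,I'):\ |I|,|I'|\ge n/4\}\le D.$$

For example, $D_0=\Theta(D)$ on directed and undirected rings.

As in [1], let $\pi$ be the equilibrium vector of $A$, let $\kappa=\max_i\pi_i/\min_i\pi_i$, and let $\beta$ be the operator norm of $A-\mathbf 1\pi^\top$ on $\ell^2(\pi)$.

**Proposition 1.** *Under Assumption 1, $D\le1+\ln(n\kappa)/(1-\beta)$. For every $n$ divisible by four, some matrix satisfying Assumption 1 has $\kappa\le e$ and has $D_0$, $D$ and $1/(1-\beta)$ all of order $n$.*

## 4 The Algorithm and Main Results

Losing a factor $1+a$ in accuracy costs about $(1+a)^q$ in samples. A sharp analysis can therefore afford only relative losses of order $1/q$. For a target $\delta\le\sigma/3$, we use the clipping radius

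$$\tau:=10^4\,\delta M(\delta)/q. \tag{1}$$

**Algorithm 1: Gradient descent with centered clipping**

**Input:** $\delta>0$ and integers $b,J$. For $t=0,\dots,J-1$:

1. Each agent $i$ draws nine pilot gradients at $x_t$. It takes as $\mathbf c_i$ a pilot whose distance to its fourth nearest other pilot is smallest.
2. It draws $b$ further gradients at $x_t$, applies $\mathcal P_{\mathbf c_i,\tau}$ to each, and averages the results to get $g_{t,i}$.
3. The agents compute $g_t=\frac1n\sum_i g_{t,i}$ and set $x_{t+1}=x_t-g_t/L$.

**Output:** each agent returns a uniformly random one of $x_0,\dots,x_{J-1}$.

Step 3 sums along a shortest-path tree into one agent, then broadcasts along a tree out of it. This takes at most $2D$ rounds, with one vector per message. Unlike the gossip in [1], it uses knowledge of the topology.

The key lemma says that bias and variance draw on the same moment budget. When the bias is nearly maximal, the variance bound improves by a factor of order $q$.

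**Lemma 1.** *Let $\sigma\ge3\delta$ and let $\tau$ be as in (1). Suppose $\mathbb EX=0$, $\mathbb E\|X\|^p\le\sigma^p$ and $\|\mathbf c\|\le\tau/2$. Then $Y=\mathcal P_{\mathbf c,\tau}(X)$ satisfies*

$$\|\mathbb EY\|\le\delta,\qquad \mathbb E\|Y\|^2\le9\tau\big(\delta-\|\mathbb EY\|\big)+\frac{2\tau\delta}q.$$

**Lemma 2.** *Under Assumption 3, if $\sigma\ge3\delta$ and $nb\ge9\tau/\delta$, then*

$$\mathbb E\big[\|g_t-\nabla f(x_t)\|^2\mid x_t\big]\le\Big(1+\frac1{4q}\Big)\delta^2.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\sigma\ge3\epsilon$ and $T\ge1$. For $k\in[1,q]$, run Algorithm 1 with*

$$\delta=\epsilon e^{-1/(2k)},\qquad b=\lceil9\tau/(n\delta)\rceil,\qquad J=\lceil4kT\rceil.$$

*Then $\mathbb E\|\nabla f(\hat x_i)\|^2\le\epsilon^2$ for all $i$. The method uses $O(kDT)$ rounds and $O(TMe^{q/k}+knT)$ samples, divided equally among the agents.*

For $n\le M/q$ the term $knT$ is absorbed, which gives linear speedup. A restriction of this type is also implicit in [1], where every agent draws at least one sample per iteration.

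## 5 The Optimality and Discussion

**Theorem 2.** *Fix any network satisfying Assumption 1. Let $\sigma\ge3\epsilon$ and $T\ge C\ln q$. Every $\epsilon$-accurate $(N,R)$-algorithm satisfies:*

*(a) $N\ge cTM$ and $R\ge cD_0T$;*

*(b) for every $k\in[1,q]$, either $N\ge cTMe^{q/k}$ or $R\ge ckD_0T$.*

The hard instance has two orthogonal parts. In the first, rare oracle events hide a gradient of norm $\epsilon e^{-1/k}$. The second has gradient of norm $2\epsilon/\sqrt k$, and solving it takes order $kT$ trips across the network. If neither part is solved, the total gradient exceeds $\epsilon$.

**Corollary 1.** *Let $\sigma\ge3\epsilon$, $T\ge C\ln q$ and $n\le M/q$. The minimax sample complexity is $\Theta(TM)$. For $\lambda\ge C$, the least number $R^*$ of rounds of an $\epsilon$-accurate algorithm with at most $\lambda TM$ samples satisfies*

$$cD_0T\Big(1+\frac q{\ln\lambda}\Big)\le R^*\le CDT\Big(1+\frac q{\ln\lambda}\Big).$$

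On the networks constructed in Proposition 1, this reads

$$R^*=\Theta\left(\frac{L\Delta}{(1-\beta)\epsilon^2}\Big(1+\frac1{(p-1)\ln\lambda}\Big)\right).$$

On these networks, a method with $O(T/(1-\beta))$ rounds must use $e^{\Omega(q)}$ times the optimal number of samples as $q$ grows.

We next ask whether better tuning could make the methods of [1] optimal. With exact averaging, $A=\mathbf 1\mathbf 1^\top/n$, both of their algorithms reduce to

$$x_{t+1}=x_t-\eta_t\,\bar g_t/\|\bar g_t\|,\qquad t=0,\dots,J-1, \tag{2}$$

where $\bar g_t$ is the mean of $nb$ stochastic gradients at $x_t$.

**Theorem 3.** *Let $\sigma\ge3\epsilon$ and $T\ge Cq^2$. In (2), let $b$, $J$ and the step sizes be arbitrary functions of $(p,\sigma,L,\Delta,\epsilon,n)$. Let the output be any randomized function of the iterates. If this method is $\epsilon$-accurate, then*

$$nbJ\ge c\,\frac{2^q}q\,TM.$$

The example is a one-dimensional sawtooth with additive noise. The method cannot tell the gentle slopes from the steep ones, because it discards the length of $\bar g_t$.

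## 6 Results for a Prescribed Confidence

For $\rho\in(0,1)$, let $N_\rho$ be the least number of samples with which some algorithm guarantees $\mathbb P(\|\nabla f(\hat x_i)\|\le\epsilon)\ge\rho$ for every agent and instance. Any finite number of rounds is allowed.

One usually obtains such a guarantee by Markov's inequality, which changes $\epsilon$ by a constant factor. Here that factor enters the base of the exponential. Its exact value is

$$\Gamma(\rho):=\begin{cases}1/\sqrt{1-\rho^2},&\rho\le1/\sqrt2,\\ 2\rho,&\rho\ge1/\sqrt2.\end{cases}$$

**Theorem 4.** *Fix the network, $\rho\in(0,1)$ and $\sigma/\epsilon\ge3$. Let $p\to1$ and $T\to\infty$ with $\ln T=o(q)$. Under Assumptions 1–3,*

$$N_\rho^{\,p-1}\longrightarrow\Gamma(\rho)\frac\sigma\epsilon-1.$$

If also $T\ge C\ln q$, Corollary 1 gives the limit $\sigma/\epsilon-1$ for accuracy in expectation. In this regime, every fixed confidence level is exponentially more expensive than a guarantee in expectation.

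## 7 Conclusion

For $\sigma\ge3\epsilon$, $T\ge C\ln q$ and $n\le M/q$, we determined the sample complexity up to absolute constants. When $D_0=\Theta(D)$, we also determined its trade-off with communication. The absolute constants are large and have not been optimized.

Three cases remain open: smaller noise, in particular $\sigma$ near $2\epsilon$, where $\sigma/\epsilon-1$ crosses one; more than $M/q$ agents; and a gossip implementation of Algorithm 1 that needs no knowledge of the topology.

## A Supporting Lemmas

**Lemma 3.**

*(a) If $\delta\le\delta'$ and $(\sigma/\delta')^p\ge3$, then $(\delta'/\delta)^q\le M(\delta)/M(\delta')\le(\delta'/\delta)^{3q/2}$.*

*(b) If $\sigma\ge3\delta$, then $M(\delta)\ge3\cdot2^{q-1}\ge q^2$.*

*(c) If $z$ is Bernoulli with mean $\theta=1/M(\delta)\le1$, then $\delta^p\,\mathbb E|1-z/\theta|^p\le\sigma^p$.*

*Proof.* For (a), put $s=\sigma/\delta$. The derivative of $\ln M$ with respect to $\ln s$ is $qs^p/(s^p-1)$, which lies in $[q,3q/2]$ when $s^p\ge3$. For (b), use $3^p-1\ge2\cdot3^{p-1}$ and $\max_{q\ge2} q^22^{-q}<3/2$. For (c), $\mathbb E|1-z/\theta|^p\le1+\theta^{1-p}=(\sigma/\delta)^p$. ∎

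### A.1 The Proof of Proposition 1

For $r\ge1$ we have $A^r-\mathbf 1\pi^\top=(A-\mathbf 1\pi^\top)^r$, so $|[A^r]_{ij}-\pi_j|\le\beta^r\sqrt{\pi_j/\pi_i}$. If $r>\ln(n\kappa)/(1-\beta)$, then $\beta^r<1/(n\kappa)\le\sqrt{\pi_i\pi_j}$. All entries of $A^r$ are then positive, which bounds $D$.

For the example, let $(Pv)_i=(1-\frac1n)v_{i+1}+\frac1nv_1$ with cyclic indices, and let $A=(I+P)/2$. Then $\pi_i\propto(1-\frac1n)^{i-1}$. Hence $\kappa\le e$, and $(1-\frac1n)\pi_i\le\pi_{i+1}$ cyclically.

If $\pi^\top v=0$, then $Pv$ has mean zero and differs from the vector $((1-\frac1n)v_{i+1})_i$ by a constant. Therefore

$$\sum_i\pi_i(Pv)_i^2\le\Big(1-\frac1n\Big)^2\sum_i\pi_iv_{i+1}^2\le\Big(1-\frac1n\Big)\sum_i\pi_iv_i^2,$$

which gives $1-\beta\ge1/(4n)$.

Let $I$ be the last quarter of the agents and $I'$ the first. Until it reaches agent 1, a message moves down by at most one index per round. So $n/2<\operatorname{dist}(I,I')\le D_0\le D<n$.

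In particular $[A^{n/2}]_{ij}=0$ for $i\in I'$ and $j\in I$. Testing $A^{n/2}-\mathbf 1\pi^\top$ against the indicators of these sets gives $\beta^{n/2}\ge\sqrt{\pi(I)\pi(I')}\ge1/(4e)$. Hence $1-\beta\le5/n$. ∎

## B The Proofs of Results in Section 4

### B.1 The Proof of Lemma 1

Rescale so that $\delta=1$. Put $W=\sigma^p-1=M(\delta)^{p-1}$ and $\Lambda=W+p$. Since $W\ge3^p-1\ge2p$, we have $\Lambda\le3W/2$. The bound $q^2(0.9)^{q-1}\le55$ and (1) give

$$(\tau/q)^{p-1}\ge0.9W,\qquad \sigma^p\le2(\tau/q)^{p-1}. \tag{3}$$

Let $r=X-Y$, and fix a unit vector $u$ with $\langle u,\mathbb Er\rangle=\|\mathbb EY\|$. Put $y=\|X\|$ and $v=\min\{y,\tau\}\mathbf 1\{y\ge\tau/q\}$. We claim the pointwise inequality

$$y^p+p\langle u,X\rangle+p-1\ \ge\ \Lambda\big(\langle u,r\rangle+v/4\big). \tag{4}$$

First observe that

$$y^p-py+p-1\ge\Lambda v/4. \tag{5}$$

For $y<\tau/q$, this is convexity of $y^p$. Otherwise (3) gives $y^p-py\ge0.4Wy\ge\Lambda v/4$. Inequality (5) proves (4) when $\langle u,r\rangle\le0$.

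Now suppose $\langle u,r\rangle>0$. Then $X=\mathbf c+(\tau+\|r\|)r/\|r\|$, so $y\ge\|r\|+\tau/2$. With $t=\langle u,r\rangle/\|r\|\in(0,1]$, we have $\langle u,X\rangle\ge(\tau+\|r\|)t-\tau/2$. It therefore suffices to prove

$$y^p+p\tau(t-\tfrac12)+p-1\ \ge\ W\|r\|t+\Lambda v/4.$$

For fixed $y$ and $\|r\|$, both sides are affine in $t$. At $t=0$, the inequality follows from (5) and $y\ge\tau/2$. At $t=1$, the right side is at most $W(y-\tau/8)$. The tangent to $y^p$ at $y_0=q\tau/8\ge M(\delta)$ gives

$$y^p\ge py_0^{p-1}(y-\tau/8)\ge W(y-\tau/8).$$

This proves (4).

The left side of (4) has expectation at most $\sigma^p+p-1=\Lambda$. Hence $\|\mathbb EY\|+\mathbb Ev/4\le1$. The projection ball contains the origin, so $\|Y\|\le\min\{y,3\tau/2\}$. Splitting at $y=\tau/q$ and using (3),

$$\mathbb E\|Y\|^2\le\sigma^p(\tau/q)^{2-p}+\tfrac94\tau\,\mathbb Ev\le2\tau/q+9\tau(1-\|\mathbb EY\|).\qquad∎$$

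### B.2 The Proof of Lemma 2

Condition on $x_t$, and let $E_i=\|\mathbf c_i-\nabla f_i(x_t)\|$.

Suppose five pilots lie within $s/3$ of $\nabla f_i(x_t)$. Then the ball of radius $2s/3$ around $\mathbf c_i$ contains five pilots. The two groups of five share a pilot, so $E_i\le s$. Markov's inequality and a union bound give $\mathbb P(E_i>s)\le126(3\sigma/s)^{5p}$.

In the original scale, (3) reads $\sigma^p\le2\delta(\tau/q)^{p-1}$. Thus $(6\sigma/\tau)^p\le12(6/q)^{p-1}\delta/\tau\le36\delta/\tau$, and

$$\mathbb P(E_i>s)\le126(18\delta/s)^5\qquad\text{for }s\ge\tau/2. \tag{6}$$

Lemma 3(b) gives $\tau\ge10^4q\delta$. Integrating (6),

$$9\,\mathbb E\big[E_i^2\mathbf 1\{E_i>\tau/2\}\big]\le3\cdot10^{10}\,\frac{\delta^5}{\tau^3}\le\frac{\delta^2}{100q}. \tag{7}$$

Now also condition on the centers. Let $Y_i$ be one projected gradient of agent $i$, minus $\nabla f_i(x_t)$. By independence and convexity,

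$$\mathbb E\|g_t-\nabla f(x_t)\|^2\le\frac1n\sum_i\Big(\|\mathbb EY_i\|^2+\frac{\mathbb E\|Y_i-\mathbb EY_i\|^2}{nb}\Big).$$

If $E_i\le\tau/2$, Lemma 1 bounds the $i$-th summand by

$$\|\mathbb EY_i\|^2+\delta(\delta-\|\mathbb EY_i\|)+\frac{2\delta^2}{9q}\le\delta^2+\frac{2\delta^2}{9q}.$$

Otherwise the summand is at most $\mathbb E\|Y_i\|^2\le(E_i+\tau)^2\le9E_i^2$. Average over the centers and apply (7). ∎

### B.3 The Proof of Theorem 1

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac1{2L}\|\nabla f(x_t)\|^2+\frac1{2L}\|g_t-\nabla f(x_t)\|^2.$$

Sum over $t$, and use Lemma 2 and $1\le k\le q$:

$$\mathbb E\|\nabla f(\hat x_i)\|^2\le\frac{2L\Delta}J+\Big(1+\frac1{4q}\Big)\delta^2\le\epsilon^2\Big(\frac1{2k}+e^{-3/(4k)}\Big)\le\epsilon^2.$$

Lemma 3(a) gives $M(\delta)\le Me^{q/k}$. The number of samples is therefore $Jn(b+9)=O\big(kT(Me^{q/k}/q+n)\big)$. The number of rounds is at most $2DJ$. ∎

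## C The Proofs of Results in Section 5

### C.1 The Hard Function

Let $\psi$ and $\phi$ vanish at $-\infty$, let $\nu$ vanish at $+\infty$, and set

$$\psi'(t)=(2-4|t-1|)_+,\qquad \phi'(t)=\min\{1,(3-|t|)_+\},\qquad \nu'(t)=-\min\{1,(-1-t)_+\}.$$

Then $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[\frac32,\infty)$. Also $0\le\phi\le5$, $\nu\ge0$, and $\nu=0$ on $[-1,\infty)$. For $a\in\mathbb R^m$, with $a_0:=2$, define

$$h_j(a)=\nu(a_j)-\psi(a_{j-1})\phi(a_j),\qquad h=\sum_{j=1}^mh_j.$$

Fix $\mu\in(0,\frac18]$, and put $B=13/\mu^2$. Let $u_1,\dots,u_m$ be independent uniform unit vectors in $\mathbb R^{d_0}$. For $x=(x^1,\dots,x^m)\in(\mathbb R^{d_0})^m$, define

$$s(y)=\frac y{\sqrt{1+\|y\|^2/B^2}},\qquad a_j(x)=\langle u_j,s(x^j)\rangle,\qquad H(x)=h(a(x))+\frac\mu2\|x\|^2.$$

**Lemma 4.** *The sum of any subset of the functions $h_j(a(x))$ is $26.1$-smooth, and $H(0)-\inf H\le5m$. If $a_m(x)<3/2$, then $\|\nabla H(x)\|\ge1-2\mu$.*

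*Proof.* Any sum of distinct $h_j$ has partial derivatives in $[-12,0]$. Its Hessian exists almost everywhere and is tridiagonal, with diagonal entries bounded by 22 and off-diagonal entries bounded by 2. So it is 26-smooth.

With $S=\sqrt{1+\|y\|^2/B^2}$, the Jacobian of $s$ is $\mathcal J(y)=I/S-yy^\top/(B^2S^3)$. Its eigenvalues lie in $[S^{-3},1]$, and differentiating shows that it is $6/B$-Lipschitz. The blocks are separate, so the composition has smoothness at most $26+72/B\le26.1$. The gap bound follows from $H(0)\le0$ and $H\ge-5m$.

Let $j$ be the first index with $a_j<3/2$. Then $\psi(a_{j-1})=1$, so $-\partial_jh\ge\phi'(a_j)-\nu'(a_j)\ge1$. The $j$-th block of $\nabla H$ is $\partial_jh\cdot\mathcal J(x^j)u_j+\mu x^j$.

If $\|x^j\|\ge13/\mu$, this block has norm at least 1. Otherwise $S^2\le1+\mu^2$, and its inner product with $-u_j$ is at least $S^{-3}-\frac32\mu S\ge1-2\mu$. ∎

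To define the noise, put $\zeta=\mu/(4m^2)$. Choose a smooth $\omega$ with $\omega(t)=t$ on $[-\zeta,\zeta]$, $|\omega|\le2\zeta$ and $|\omega'|\le1$. Let

$$\chi_j(a)=\psi(a_{j-1})\prod_{l=j}^m(1-\psi(a_l)),\qquad w(a)=\sum_{j=1}^m\chi_j(a)\,\omega(a_j).$$

Telescoping gives $\sum_j\chi_j\le1$, and $\|\nabla\chi_j\|\le2m$. Hence

$$\|\nabla w\|\le1+4m^2\zeta=1+\mu. \tag{8}$$

Let $U_j=\{a:|a_l|<\zeta\text{ for all }l>j\}$. On this open set, the terms of $h$ and $w$ with index at least $j+2$ vanish. The terms with index at most $j$ depend only on $a_1,\dots,a_j$. The terms with index $j+1$ are $-\psi(a_j)(\phi(0)+a_{j+1})$ and $\psi(a_j)a_{j+1}$. Consequently:

> **(Z)** On $U_j$, both $h$ and $w$ depend only on $a_1,\dots,a_{j+1}$, and $h+w$ depends only on $a_1,\dots,a_j$.

### C.2 Bounds on the Progress

In the next two lemmas, we fix an $(N,R)$-algorithm and one agent's output $\hat x$. The dimension $d_0$ is taken sufficiently large in terms of $N,R,n,m,\mu$.

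Both lemmas remain valid if the objective is rescaled, or if it has an additional summand in other variables with independent directions. For the latter, condition on those directions.

We use one consequence of Chebyshev's inequality. If $x$ is independent of $u_l$, then

$$\mathbb P(|a_l(x)|\ge\zeta)\le B^2/(d_0\zeta^2). \tag{9}$$

**Lemma 5.** *Suppose every agent has the sample function $H(x)+(1-z/\theta)w(a(x))$, where $z$ is Bernoulli with mean $\theta\in(0,1]$. If $N\theta\le m/8$, then $\mathbb P(a_m(\hat x)\ge3/2)\le e^{-m}+\mu$.*

*Proof.* Order the calls by round, then by agent, then by local order. Let $z_t$ be the sample of the $t$-th call, and let $Z_t=z_1+\dots+z_t$. Condition on $z_1,\dots,z_N$ and on the algorithm's randomness.

Consider a simulated run that answers call $t$ with $u_l$ replaced by zero for all $l>Z_t$. In this run, query $t$ depends only on the $u_l$ with $l\le Z_{t-1}$, and the output depends only on those with $l\le Z_N$. By (9) and a union bound, with probability at least $1-\mu$, every query $t$ has $a(x)\in U_{Z_{t-1}}$ and the output has $a(\hat x)\in U_{Z_N}$.

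On this event, property (Z) shows that each simulated answer equals the true one, for either value of $z_t$. The two runs therefore coincide. If also $Z_N<m$, then $|a_m(\hat x)|<\zeta$. Finally, $\mathbb P(Z_N\ge m)\le(eN\theta/m)^m\le e^{-m}$. ∎

For the bound on rounds, assume $D_0\ge1$. Choose sets $I_0,I_1$ of size at least $n/4$ with $\operatorname{dist}(I_0,I_1)=D_0$, and write $I_j=I_{j\bmod2}$. Define

$$H_i(x)=\frac\mu2\|x\|^2+\sum_{j\in[m]:\ i\in I_j}\frac n{|I_j|}\,h_j(a(x)).$$

These functions average to $H$. By Lemma 4, they and $H$ are $\ell$-smooth with $\ell:=105$.

**Lemma 6.** *Suppose agent $i$ has exact gradients of $H_i$. If $R<D_0\lfloor(m-1)/2\rfloor$, then $\mathbb P(a_m(\hat x)\ge3/2)\le\mu$.*

*Proof.* Put $r_1=0$ and $r_{j+1}=r_j+\operatorname{dist}(I_j,I_{j+1})$, so that $R<r_m$. For $r\le R$, let

$$j(i,r)=\max\{j\ge1:\ r_j+\operatorname{dist}(I_j,\{i\})\le r\}<m,$$

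with the value 0 if the set is empty. This index has two properties.

- If $i$ receives from $i'$, including $i'=i$, then $j(i,r+1)\ge j(i',r)$.
- If $j=j(i,r)$, then $i\notin I_{j+1}$. Otherwise $r\ge r_{j+1}$, contradicting maximality. So on $U_j$, the chain part of $H_i$ depends only on $a_1,\dots,a_j$.

Simulate a run that answers agent $i$, after $r$ rounds, with $u_l$ replaced by zero for $l>j(i,r)$. Condition on the algorithm's randomness. If there is an additional noisy summand, give each agent its own sample stream and condition on these streams too.

By the first property and induction, the state of agent $i$ after $r$ rounds depends only on $u_1,\dots,u_{j(i,r)}$. By (9) and a union bound, with probability at least $1-\mu$, all queries and the output lie in their respective sets $\{x:a(x)\in U_{j(i,r)}\}$. On this event, the second property shows that the simulated and true runs coincide, and $|a_m(\hat x)|<\zeta$. ∎

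### C.3 The Proof of Theorem 2

If $D_0=0$, only the sample bound in (a) needs proof, and it uses only the first summand below. For parameters $\delta,\gamma>0$, put

$$\alpha=\frac\delta{1+\mu},\qquad \theta=\frac1{M(\delta)},\qquad m=\Big\lfloor\frac{L\Delta}{10\ell\delta^2}\Big\rfloor,\qquad m'=\Big\lfloor\frac{L\Delta}{10\ell\gamma^2}\Big\rfloor.$$

Take a chain $H$ of length $m$ and an independent split chain $(H_i')$ of length $m'$. With $z$ Bernoulli of mean $\theta$, define

$$F_i(x,y;z)=\frac{\ell\alpha^2}L\Big[H+\Big(1-\frac z\theta\Big)w\circ a\Big]\Big(\frac{Lx}{\ell\alpha}\Big)+\frac{\ell\gamma^2}L\,H_i'\Big(\frac{Ly}{\ell\gamma}\Big). \tag{10}$$

Lemma 4 gives Assumption 2. Inequality (8) and Lemma 3(c) give Assumption 3. The same holds if either summand is omitted.

Suppose that $N\le mM(\delta)/8$ and $R<D_0\lfloor(m'-1)/2\rfloor$. Averaging over the random directions, Lemmas 4–6 give

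$$\mathbb E\|\nabla f(\hat x,\hat y)\|\ge(1-e^{-m}-2\mu)(1-2\mu)\sqrt{\alpha^2+\gamma^2}.$$

Some fixed choice of directions satisfies the same bound. Since $\mu$ can be arbitrarily small, an $\epsilon$-accurate algorithm with these budgets requires

$$(1-e^{-m})\sqrt{\delta^2+\gamma^2}\le\epsilon. \tag{11}$$

In the cases below, $T\ge C\ln q$ ensures that $m=\Omega(T)$ and $e^{-m}\le1/(2q)$.

**Samples in (a).** Keep only the first summand, so that no condition on $R$ is needed and $\gamma=0$ in (11). Take $\delta=\epsilon e^{1/q}$. Since $(1-\frac1{2q})e^{1/q}>1$, inequality (11) fails. Thus $N>mM(\delta)/8$. Also $(\sigma/\delta)^p\ge3^pe^{1-p}\ge3$, so $\theta\le1$ and Lemma 3(a) gives $M(\delta)\ge e^{-3/2}M$.

**Rounds in (a).** Keep only the second summand, with $\gamma=2\epsilon$. If $R<D_0\lfloor(m'-1)/2\rfloor$, Lemmas 4 and 6 give an expected gradient norm of at least $2\epsilon(1-\mu)(1-2\mu)>\epsilon$. Hence $R=\Omega(D_0T)$.

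**Part (b).** Take $\delta=\epsilon e^{-1/k}$ and $\gamma=2\epsilon/\sqrt k$. Then

$$\delta^2+\gamma^2\ge\epsilon^2(1+2/k)\ge\epsilon^2(1+2/q).$$

Since $(1-\frac1{2q})\sqrt{1+2/q}>1$ for $q\ge2$, inequality (11) fails. So one of the two budget conditions fails. Finally, $M(\delta)\ge Me^{q/k}$ by Lemma 3(a), and $\lfloor(m'-1)/2\rfloor=\Omega(kT)$. ∎

### C.4 The Proof of Corollary 1

Theorem 1 with $k=q$ and Theorem 2(a) give the sample complexity.

For the upper bound on $R^*$, take $k=\max\{1,2q/\ln\lambda\}\le q$. Theorem 1 uses $O(TM\sqrt\lambda)$ samples, which is within the budget for $\lambda\ge C$.

For the lower bound, Theorem 2(a) suffices when $q<2\ln\lambda$. Otherwise take $k=q/(2\ln\lambda)$ in Theorem 2(b). Its first alternative is $N\ge c\lambda^2TM$, which exceeds the budget. The second alternative therefore holds. ∎

### C.5 The Proof of Theorem 3

**Number of iterations.** Give every agent the first summand of (10), with $\delta=2\epsilon$ and with $\theta=1$ in place of $1/M(\delta)$. The oracle is exact, so (2) can be executed with $J$ calls. If $J\le m/8$, Lemmas 4 and 5 with small $\mu$ contradict accuracy. Hence $J=\Omega(T)$.

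**Batch size.** Put

$$\alpha=\frac\epsilon2\Big(1+\frac1q\Big),\qquad \delta=\frac\epsilon2e^{1/q}>\alpha,\qquad \theta=\frac1{M(\delta)},\qquad P=\frac{16q^2\alpha}L.$$

Let $G'$ be $P$-periodic, with

$$G'(x)=(4q\alpha-L|x|)_+-\alpha\qquad\text{for }|x|\le P/2.$$

It has mean zero, so its primitive $G$ is periodic and $L$-smooth. The oscillation of $G$ is at most $\alpha P\le9q^2\epsilon^2/L\le\Delta$.

We have $G'=-\alpha$ on a fraction $1-\frac1{2q}$ of each period. The positive and negative parts of $G'$ have equal means, so the mean of $|G'|$ is at least

$$2\alpha\Big(1-\frac1{2q}\Big)>\epsilon.$$

Draw $\vartheta$ uniformly from $[0,P]$, and give every agent

$$F_i(x;z)=G(x+\vartheta)+\delta(1-z/\theta)x,$$

with $z$ Bernoulli of mean $\theta$. Assumption 3 holds by Lemma 3(c).

Suppose $nb\theta\le1/(4q)$. If all samples in a batch are zero, then $\bar g_t\ge\delta-\alpha>0$. Otherwise

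$$\bar g_t\le(4q-1)\alpha+\delta-\frac\delta{nb\theta}<0.$$

The sign of $\bar g_t$ thus depends only on the Bernoulli samples. The iterates and the output are independent of $\vartheta$. So $\mathbb E|G'(\hat x+\vartheta)|>\epsilon$, and the method fails for some fixed $\vartheta$.

Accuracy therefore requires $nb>M(\delta)/(4q)\ge2^qM/(4eq)$, by Lemma 3(a). Multiplying by the bound on $J$ completes the proof. ∎

## D The Proof of Theorem 4

For $\rho\in(0,1)$, define

$$Q_\rho(a)=1-a^2+\frac{2\rho}{1-\rho}\,a(1-a),\qquad a_\rho=\max\Big\{\frac\rho{1+\rho},\ 2\rho-1\Big\}.$$

The concave function $Q_\rho$ has its maximum $1/(1-\rho^2)$ at $\rho/(1+\rho)$, and $Q_\rho(2\rho-1)=4\rho^2$. Moreover, $2\rho-1\ge\rho/(1+\rho)$ exactly when $\rho\ge1/\sqrt2$. Therefore

$$Q_\rho(a_\rho)=\Gamma(\rho)^2,\qquad Q_\rho(a)\le\Gamma(\rho)^2\quad\text{for all }a\ge\Gamma(\rho)-1. \tag{12}$$

In this appendix, constants may depend on the quantities held fixed in the limit.

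### D.1 The Upper Bound

Fix $\rho'\in(\rho,1)$ and $\eta\in(0,\frac12)$. Put

$$\delta=\epsilon/\Gamma(\rho'),\qquad \delta_0=(1-2\eta)\delta,\qquad J=\lceil32L\Delta/(\eta\delta)^2\rceil=e^{o(q)}.$$

Compute $g_t$ as in Algorithm 1, with target $\delta_0$ and $b=\lceil qJ\tau/(n\delta_0)\rceil$. For $t=0,\dots,J-1$, stop and output $x_t$ if $\|g_t\|\le\epsilon-\delta$. Otherwise set

$$x_{t+1}=x_t-\frac{\eta\delta}{4L}\frac{g_t}{\|g_t\|}.$$

If no stop occurs, output $x_t$ with probability proportional to $w_t=(\delta-\|g_t\|)_+$. If all these weights vanish, output $x_0$.

By (6) and Lemma 3(b), each center is farther than $\tau/2$ from its local gradient with probability $e^{-\Omega(q)}$. When all centers of an iteration are closer, Lemma 1 shows that $g_t$ has conditional bias at most $\delta_0$ and conditional variance at most $10\delta_0^2/(qJ)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,

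$$\|g_t-\nabla f(x_t)\|\le(1-\eta)\delta\qquad\text{for all }t.$$

Assume this event. An early stop then returns a point with gradient norm at most $\epsilon$, so suppose no stop occurs.

Use units in which $\delta=1$, and put $s_t=\langle\nabla f(x_t),g_t/\|g_t\|\rangle$. Smoothness and the choice of $J$ give $\frac1J\sum_ts_t\le\eta/4$.

Call $t$ *good* if $\|\nabla f(x_t)\|\le\epsilon=\Gamma(\rho')$, and *bad* otherwise. Write $a=\|g_t\|>\Gamma(\rho')-1$. Every $t$ satisfies $s_t\ge a-1+\eta\ge\eta-w_t$. If $t$ is bad and $a<1$, then (12) gives

$$s_t=\frac{\|\nabla f(x_t)\|^2+a^2-\|g_t-\nabla f(x_t)\|^2}{2a}\ge\frac{\Gamma(\rho')^2+a^2-1+\eta}{2a}\ge\frac{\rho'}{1-\rho'}w_t+\frac\eta2.$$

The final bound also holds for $a\ge1$, where $w_t=0$ and $s_t\ge\eta$. Summing over $t$,

$$\sum_{t\text{ good}}w_t\ge\frac{\rho'}{1-\rho'}\sum_{t\text{ bad}}w_t+\frac{\eta J}4.$$

The output is thus good with probability at least $\rho'-o(1)\ge\rho$.

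The method uses $O(J^2M(\delta_0))$ samples, so $\limsup N_\rho^{p-1}\le\sigma/\delta_0-1$. Let $\eta\to0$ and $\rho'\to\rho$.

### D.2 The Lower Bound

Fix $\gamma\in(1,\Gamma(\rho))$. We construct a smooth $\mathbb Z^2$-periodic function $G$ and a vector $g$ such that:

- $\|\nabla G-g\|\le1$ everywhere;
- the set $\{\|\nabla G\|\le\gamma\}$ has area $\rho_1<\rho$ in the unit square.

Choose $\rho_0<\rho$ with $\Gamma(\rho_0)>\gamma$, and put

$$a=a_{\rho_0},\qquad v_1=\frac{\rho_0(1-a)}{1-\rho_0},\qquad v_2=\sqrt{\Gamma(\rho_0)^2-v_1^2}.$$

The root is real: $v_1=\rho_0/(1-\rho_0^2)\le\Gamma(\rho_0)$ when $\rho_0\le1/\sqrt2$, and $v_1=2\rho_0$ otherwise. By (12), the points $(v_1,\pm v_2)$ lie on the unit circle around $(a,0)$. So does $(a-1,0)$.

Let $G_1$ be continuous and 1-periodic, with slope $a-1$ on an interval of length $\rho_0$ and slope $v_1$ on the complementary interval $I$. These slopes average to zero. Let $G_2$ be a 1-periodic zigzag with slopes $\pm v_2$. Let $\chi$ be a smooth periodic cutoff with values in $[0,1]$, supported in $I$ and equal to one on a subinterval of length greater than $1-\rho$. For a large integer $j$, consider

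$$G_1(x_1)+\chi(x_1)\,G_2(jx_2)/j.$$

Almost everywhere, its gradient is within $O(1/j)$ of the unit disc around $(a,0)$. Where $\chi=1$, the gradient has norm $\Gamma(\rho_0)+O(1/j)$.

Divide the function and $(a,0)$ by a suitable factor $1+O(1/j)$. For large $j$, both required properties then hold almost everywhere. Mollifying at a sufficiently small scale preserves the first by convexity, and the second by almost-everywhere convergence of the gradients. This gives $G$ and $g$.

Let $\ell_G$ be the smoothness constant of $G$, and put $\delta=\epsilon/\gamma$ and $\theta=1/M(\delta)$. Draw $\vartheta$ uniformly from the unit square. Give every agent

$$f(x)=\frac{\ell_G\delta^2}L\,G\Big(\frac{Lx}{\ell_G\delta}+\vartheta\Big),\qquad F_i(x;z)=\delta\langle g,x\rangle+\frac z\theta\big(f(x)-\delta\langle g,x\rangle\big),$$

with $z$ Bernoulli of mean $\theta$. Assumption 2 holds once $T$ is large enough, and Assumption 3 holds by Lemma 3(c).

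With probability at least $1-N\theta$, the run coincides with the run in which every answer is $\delta g$. The output of that run is independent of $\vartheta$, so it has gradient norm at most $\epsilon$ with probability $\rho_1$. Hence some fixed $\vartheta$ has success probability at most $\rho_1+N\theta$, and

$$N_\rho\ge(\rho-\rho_1)\,M(\epsilon/\gamma).$$

Thus $\liminf N_\rho^{p-1}\ge\gamma\sigma/\epsilon-1$. Letting $\gamma\to\Gamma(\rho)$ completes the proof. ∎
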